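# Optimal Gain and the Limits of Signal Detection in Deep Trees of Noisy Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Printz and Servan-Schreiber modeled the action of catecholamines as a change in neural gain. They suggested that two opposing effects of gain might explain why stimulants first help performance and then hurt it. We determine the outcome of this competition in a deep pathway with small internal noise.

The pathway is a regular tree with $n$ inputs. Each unit averages $k\ge2$ activations and receives independent Gaussian noise of standard deviation $\sigma$. The task is to find the sign of a weak signal, added to independent symmetric noise at every input. An ideal observer detects signals of order $n^{-1/2}$. We measure the pathway by the exponent that replaces $1/2$ as its depth grows, with $k$ fixed.

We prove three theorems. The first says that for unbiased sigmoids such as the logistic, the exponent can approach $1/2$ only as the gain approaches $\sqrt k$. As $\sigma\to0$, the best gain exceeds $\sqrt k$ by an explicit multiple of $\sigma^{2/3}$, and its exponent falls short of $1/2$ by an explicit multiple of $\sigma^{4/3}$. The second splits the shortfall near this peak into a loss from noise and a loss from saturation. The third says that if each unit may have its own arbitrary activation function with values in $[-1,1]$, the least possible shortfall has order exactly $\sigma^2\log(1/\sigma)$. Identical saturating linear units attain this order with one common gain.

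**Keywords:** neural networks, signal detection, catecholamines, gain, inverted U, chain effect, anti-ensemble effect, criticality

## 1 Introduction

Printz and Servan-Schreiber [11] asked how a change in the responsivity of single neurons can alter the signal detection performance of a whole system. They showed that gain is irrelevant to an isolated unit. It matters when noise is added to the unit's output (the *chain effect*), and when several outputs are pooled (the *ensemble effect*).

Their report ends with three questions. Can the effect of pooling be substantial in a plausible setting? Does its harmful form, the *anti-ensemble effect*, combine with the chain effect to make performance rise and then fall? And what survives if the internal noise itself depends upon the gain?

We take up these questions for a pathway in which pooling and noisy transmission are repeated at every level. Losses then compound, and the gain controls the power of $n$ that describes the weakest detectable signal. We call this power the *sensitivity exponent*. All our results concern regular trees of fixed fan-in $k$, with Gaussian internal noise and a symmetric task, as the depth grows.

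The first result, the Peak Performance Theorem, locates the best gain for unbiased sigmoidal units. As the internal noise vanishes, this gain tends to $\sqrt k$, whatever the input noise and the particular sigmoid. This is the point at which the pathway begins to sustain activity with no signal present. A fixed gain on either side of it loses a power of $n$ against the ideal observer, however small the internal noise may be.

The second, the Two-Loss Theorem, gives the shape of the peak for small noise. The shortfall in the exponent is a sum of two terms, which correspond to the chain effect and the anti-ensemble effect. At the best gain the second term accounts for one third of the total.

The third, the Performance Limit Theorem, asks whether some other way of tuning neurons could do better. It finds the order of the least shortfall for small noise, when every unit may use any bounded activation function. A single shared gain is enough to attain this order.

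Section 2 describes the motivation, and Section 3 the model. Section 4 states and explains the theorems, which are proved in Sections 5, 6 and 7. Section 8 compares them with earlier work and lists their limitations, and Section 9 summarizes. Beyond standard probability, the proofs use one bound from Stein's method, which we state where it is needed.

## 2 Neurophysiological Motivation

Performance is often best at an intermediate level of arousal. This *inverted U* goes back to Yerkes and Dodson [16], who also found that hard discriminations tolerate less arousal than easy ones. Similar curves relate task performance to the tonic activity of the locus ceruleus [1], and the tuning of prefrontal neurons to dopamine receptor stimulation [15].

The gain model [11, 13] accounts for the rising part of the curve: a steeper activation function lifts the signal above noise that is added later. But a steep unit also saturates. It reports which way its evidence points, and conceals how strong the evidence is. This matters when a later unit must weigh several such reports against one another.

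The authors of [11] searched numerically for an effect of pooling in a single stage with Gaussian inputs, and found changes too small to distinguish from integration error. Sensory evidence, however, passes through many convergent stages, and catecholaminergic fibers act on many stages together. We therefore study a common gain applied to an entire hierarchy.

## 3 Network Models and Signal Detection

### 3.1 Network Models

Fix an integer $k\ge2$. A *pathway* of depth $L$ is a complete $k$-ary tree, with $n=k^L$ units at level $0$ and one unit at level $L$. A unit at level $j$ has net input $X_j$ and activation $Y_j$, where

$$X_0=t+W,\qquad Y_j=f(GX_j),\qquad X_{j+1}=\frac1k\sum_{i=1}^kY_j^{(i)}+\sigma V.$$

Here $t$ is the signal, $G>0$ is the gain, and $\sigma>0$. The sum runs over the unit's children. Each input has its own copy of $W$, each higher unit has its own standard Gaussian $V$, and all are independent. For $L=1$ this is the multi-unit chain of [11], with activations rescaled to $[-1,1]$.

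Throughout, $W$ has an even, positive, continuously differentiable density $\rho$. We assume that its score $\psi=-\rho'/\rho$ satisfies $E\psi(W)^4<\infty$, and we write $I=E\psi(W)^2$. Gaussian, logistic and Cauchy noise all qualify.

We call $f$ a *regular sigmoid* if it is smooth, odd and increasing, is concave on $[0,\infty)$, tends to $1$ at $\infty$, and satisfies

$$f(u)=u-bu^3+b_5u^5+O(u^7),\qquad b>0.$$

The rescaled unbiased logistic is $\tanh$, for which $b=1/3$. We will also use the *ramp*, $f(u)=\max(-1,\min(u,1))$.

### 3.2 The Signal Detection Task

The signal is $t=\delta$ or $t=-\delta$, with equal probability. The receiver compares $X_L$ with a threshold, and its optimal performance is

$$P_L^\star(\delta)=\sup_\theta\ \tfrac12\left[\Pr\nolimits_{\delta}(X_L>\theta)+\Pr\nolimits_{-\delta}(X_L\le\theta)\right].$$

This is nondecreasing in $\delta$. The lower and upper *sensitivity exponents* are

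$$a^-=\sup\{\gamma>0:\liminf_L P_L^\star(n^{-\gamma})\ge0.99\},\qquad a^+=\inf\{\gamma>0:P_L^\star(n^{-\gamma})\to\tfrac12\},$$

with $\sup\emptyset=0$. Thus a deep pathway reliably detects the signal $n^{-\gamma}$ if $\gamma<a^-$, and performs at chance if $\gamma>a^+$. A statement about $a^\pm$ applies to both exponents.

For any bounded measurable function $F$ of the inputs and the internal noise, differentiating the input density gives

$$\frac{d}{dt}EF=E\Big[F\sum_l\psi(W_l)\Big].\tag{1}$$

The sum has variance $nI$, so $a^-\le a^+\le1/2$. We call $1/2-a^\pm$ the *shortfall*.

### 3.3 Notation for Gain

Put $U_j=GX_j$, $g=G/\sqrt k$ and $s=\sqrt k\,\sigma$. Then

$$U_{j+1}=g\Big(k^{-1/2}\sum_{i=1}^kY_j^{(i)}+sV\Big).\tag{2}$$

The pathway is *at rest* when $t=0$. In that case $U_j$ and $Y_j$ are symmetric, and we write $q_j$ and $v_j$ for their variances, so that $q_{j+1}=g^2(v_j+s^2)$. These symbols always denote resting values. For $\beta>0$, let $q(\beta)$ be the unique positive root of

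$$\frac1{g^2}=\frac1{1+\beta q}+\frac{s^2}q.\tag{3}$$

Unless we say otherwise, $C$ denotes a constant that depends only on $k$ and $f$. The letter $A$ denotes a positive constant that may also depend on $G$, $\sigma$ and $\rho$, but never on $t$, the level or the depth. Both may change from line to line.

## 4 What the Theorems Mean

### 4.1 The Peak Performance Theorem

For a regular sigmoid, define

$$B=6b^2\,\frac{k+1}{k-1},\qquad q_\star=\Big(\frac{k\sigma^2}{2B}\Big)^{1/3}.$$

> **Theorem 1 (Peak Performance)** *Fix $k\ge2$, the input noise, and a regular sigmoid $f$.*
>
> *(a) For all $G$ and $\sigma$, we have $a^+\le\max(0,\log_kG)$. For fixed $G\in(1,\sqrt k\,]$, we have $a^\pm\to\log_kG$ as $\sigma\to0$.*
>
> *(b) For every $\epsilon>0$ there is a $c>0$ such that $a^+\le1/2-c$ for all $G\ge(1+\epsilon)\sqrt k$ and all $\sigma>0$.*
>
> *(c) As $\sigma\to0$,*
> $$\sup_Ga^\pm=\frac12-(1+o(1))\,\frac{3Bq_\star^2}{2\log k}.$$
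> *Gains $G_\sigma$ attain this asymptotic value if and only if $G_\sigma=\sqrt k\,\big(1+(3b+o(1))q_\star\big)$.*

The number $\sqrt k$ arises as follows. While activity is small, each level multiplies the signal by $G$ and the fluctuations by $G/\sqrt k$. Below $\sqrt k$, the inherited fluctuations fade, and fresh internal noise takes their place. Above $\sqrt k$, they grow until the units saturate.

Part (b) says that saturation always has a cost. This cannot be read from an expansion, since at high gain the activity is far from Gaussian. The reason is that a saturating unit can be outvoted, however strong its evidence is.

The first bound in (a) and the bound in (b) hold for every $\sigma$. So let $\sigma$ be an arbitrary positive function of the gain, and fix $\epsilon>0$. If this function is small enough at $G=\sqrt k$, then that gain has a larger exponent than every gain outside $(1\pm\epsilon)\sqrt k$. The approximate location of the peak therefore does not rest on the assumption of gain-independent noise.

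### 4.2 The Two-Loss Theorem

> **Theorem 2 (Two-Loss)** *Fix $k\ge2$, the input noise, and a regular sigmoid $f$. Consider any sequence of pairs $(G,\sigma)$ with $\sigma\to0$, $\liminf G>1$ and $\limsup G\le\sqrt k$. Let $q=q(6b)$. Then*
> $$\frac12-a^\pm=(1+o(1))\,\frac{\Lambda}{2\log k},\qquad\text{where}\quad\Lambda=\log\Big(1+\frac{k\sigma^2}q\Big)+Bq^2.$$

The number $q$ approximates the resting variance deep in the pathway, and it increases with the gain. The first term of $\Lambda$ falls as activity rises above the noise; this is the chain effect. The second rises as activity reaches the curved part of the sigmoid; this is the anti-ensemble effect. At the peak, the first term is asymptotically twice the second.

The factor $(k+1)/(k-1)$ equals $1+2\sum_{m\ge1}k^{-m}$. Intuitively, distortions introduced $m$ levels apart have correlation $k^{-m}$, and so they reinforce one another. A Gaussian mean-field calculation omits this factor, which equals $3$ for a binary tree.

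When $\sigma^{2/3}\ll g-1\ll1$, the theorem reduces to

$$\frac12-a^\pm\sim\frac{k+1}{3(k-1)\log k}\,(g-1)^2,$$

which does not involve the sigmoid at all. Now consider a hard task, $\gamma=1/2-\epsilon$, with $\sigma\ll\epsilon\ll1$. To leading order at each endpoint, the task is solved in the window

$$-\epsilon\log k\ <\ \frac G{\sqrt k}-1\ <\ \Big(\frac{3\epsilon(k-1)\log k}{k+1}\Big)^{1/2},$$

and performance is at chance outside it. Harder tasks have narrower windows, and break down at lower gain.

### 4.3 The Performance Limit Theorem

Gain control changes one parameter, in the same way at every unit. One might hope for much more from units with individual biases and shapes, or from staircase responses that correct noise digitally. The last theorem covers all such schemes.

> **Theorem 3 (Performance Limit)** *For each $k\ge2$ there are $c,C,\sigma_0>0$, depending only on $k$, such that the following hold for $\sigma<\sigma_0$.*
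>
> *(a) Give each unit its own measurable activation function from $\mathbb R$ to $[-1,1]$, and apply any measurable decision rule to $X_L$. Then for every $L$ and $\delta$, the probability of a correct decision is at most*
> $$\tfrac12+A\,\delta\,n^{1/2-c\sigma^2\log(1/\sigma)},$$
> *where $A$ depends only on $k$, $\sigma$ and the input noise.*
>
> *(b) If every unit is a ramp, and $g^2=1-128s^2\log(1/s)$, then $a^-\ge1/2-C\sigma^2\log(1/\sigma)$.*

The logarithm is the price of dynamic range. We will show that a nearly lossless pathway must carry nearly Gaussian evidence. It must then reserve room for rare values, of order $\sqrt{\log(1/\sigma)}$ standard deviations. Typical values are confined to a correspondingly small part of the range, where the noise is more damaging.

## 5 Peak Performance Theorem: Proof

We begin with two lemmas, on the resting activity and on the growth of the mean, that will also serve in later sections. Next we show that a unit can be outvoted, and deduce that active levels lose a fixed fraction of their linear dependence on the inputs. This gives (b). The small-noise assertions follow from Theorem 2, whose proof uses only the first two lemmas of this section.

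**Lemma 1 (Resting Activity)** *Let $f$ be a regular sigmoid. There are $0<\beta_0<\beta_1$, depending only on $f$, such that at rest, for all large $j$,*

$$EU_j^{2p}\le\big((2p-1)!!+1\big)q_j^p\quad(p=2,3,4),\qquad\frac{q_j}{1+\beta_1q_j}\le v_j\le\frac{q_j}{1+\beta_0q_j}.$$

*Whenever the bounds on $v_j$ hold for large $j$ with some pair $\beta_0,\beta_1$, all limit points of $q_j$ lie in $[q(\beta_1),q(\beta_0)]$.*

**Proof:** First we show that applying $f$ does not increase standardized even moments. For $j\ge1$ let $\tilde f=(q_j/v_j)^{1/2}f$, so that $E\tilde f(U_j)^2=EU_j^2$. The ratio $\tilde f(x)/x$ is continuous and nonincreasing on $(0,\infty)$, and so it equals $1$ at some $x_0>0$. Then $\tilde f(x)$ lies between $x$ and $x_0$ for every $x\ge0$. By the Mean Value Theorem,

$$x^{2p}-\tilde f(x)^{2p}\ge p\,x_0^{2p-2}\big(x^2-\tilde f(x)^2\big).$$

Taking expectations at $x=|U_j|$ gives $EY_j^{2p}/v_j^p\le EU_j^{2p}/q_j^p$.

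Let $e_{p,j}=EU_j^{2p}/q_j^p-(2p-1)!!$. Expand the $2p$th power of (2), and compare it with the same expansion for Gaussian summands of the same variances. All coefficients are nonnegative. So if $\limsup_je_{r,j}\le0$ for every $r<p$, then

$$e_{p,j+1}\le k^{1-p}\max(e_{p,j},0)+o(1).$$

Since $e_{1,j}=0$, induction gives $\limsup_je_{p,j}\le0$ for every $p$.

The function $f(u)^{-2}-u^{-2}$ is positive and continuous on $(0,\infty)$, with limits $2b$ and $1$ at the ends. Choose $\beta_0$ and $\beta_1/4$ to be positive lower and upper bounds for it. Jensen's inequality gives the upper bound on $v_j$. Cauchy–Schwarz gives the lower bound, since

$$q_j^2\le v_j\,E\big[U_j^2(1+\beta_1U_j^2/4)\big]\le v_jq_j(1+\beta_1q_j).$$

Finally, the map $x\mapsto g^2(x/(1+\beta x)+s^2)$ is increasing, and its iterates converge to its unique positive fixed point $q(\beta)$. Comparison with these iterates proves the last claim. ∎

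Now hold all the noise fixed and vary $t$. Let $D_j=\partial U_j/\partial t$, so that $0\le D_j\le G^{j+1}$. For the ramp this derivative exists almost surely at each $t$. Define

$$d_j(t)=EY_j,\qquad\langle\varphi\rangle_j=\frac{E[D_j\varphi(U_j)]}{ED_j}.$$

We call $\langle\cdot\rangle_j$ the *weighted law*. It describes a unit on a path by which the signal travels, in the manner of the spine of a branching process. Let $Y_j^\ast$ have the law given by $E\varphi(Y_j^\ast)=\langle f'\cdot\varphi\circ f\rangle_j/\langle f'\rangle_j$.

**Lemma 2 (Growth of the Mean)** *Let $f$ be a regular sigmoid or the ramp. Then:*

1. *$d_j(0)=0$ and $d_j'(t)=\prod_{i=0}^jG\langle f'\rangle_i$.*
2. *The weighted law at level $j+1$ is the law of (2) with $Y_j^{(1)}$ replaced by an independent $Y_j^\ast$.*
3. *$E|Y_j^\ast|^p\le\langle|u|^p\rangle_j$ for $p\ge1$.*
4. *$1/A\le\langle f'\rangle_j\le1$ for $t\in[0,1]$.*
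5. *$P_L^\star(\delta)\le1/2+d_{L-1}(\delta)/\sigma$.*

**Proof:** We have $D_0=G$ and $D_{j+1}=(G/k)\sum_if'(U_j^{(i)})D_j^{(i)}$. The children are exchangeable, so

$$E[D_{j+1}\varphi(U_{j+1})]=G\,E\big[f'(U_j^{(1)})D_j^{(1)}\varphi(U_{j+1})\big].$$

Together with symmetry at rest, this proves claims 1 and 2.

As $|u|$ grows, $f'$ decreases and $|f|$ increases. Hence $f'$ and $|f|^p$ are negatively correlated under any law. Since $|f(u)|\le|u|$, claim 3 follows.

For $j\ge1$ the weighted law is that of $gsV$ plus an independent variable bounded by $G$. For $j=0$ it is the law of $G(t+W)$. Both put a uniformly positive mass near $0$, where $f'>1/2$. This proves claim 4.

Before the last noise term is added, the outputs for $t=\delta$ and $t=-\delta$ differ by a nonnegative variable of mean $2d_{L-1}(\delta)$. The density of that noise term is at most $1/\sigma$, which proves claim 5. ∎

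For the rest of this section $f$ is a regular sigmoid. Fix $r>0$, and put $m=1+\lceil\log_k(1/f(r))\rceil$ and $K=k^m$.

**Lemma 3 (Outvoting)** *Consider a unit at level $i+m$ and its $K$ descendants at level $i$. Suppose that $U_i^{(l)}\ge r$ for $l=2,\dots,K$, and that all noise terms in this subtree above level $i$ are nonnegative. Then $U_{i+m}\ge0$, whatever the values of $U_i^{(1)}$, $G$ and $\sigma$.*

**Proof:** Let $\alpha_0=r$ and $\alpha_{h+1}=Gf(\alpha_h)$. At level $i+h$, every unit off the path from the first descendant has activation at least $f(\alpha_h)$. We claim that the unit on the path has activation at least $-R_hf(\alpha_h)$, where $R_h=\max(1,k^{-h}/f(r))$.

This is clear for $h=0$. If it holds for $h$, the next unit on the path has

$$U\ge\frac Gk(k-1-R_h)f(\alpha_h)\ge-R_{h+1}\alpha_{h+1}.$$

Concavity gives $f(R\alpha)\le Rf(\alpha)$ for $R\ge1$ and $\alpha\ge0$, so the claim holds for $h+1$. Since $R_{m-1}=1$, the first inequality in the display gives $U_{i+m}\ge0$. ∎

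Call level $j$ *active* if $\Pr(U_j\ge r)$ and $\Pr(U_j\le-r)$ are both at least $1/64$.

Fix $t$, a level $J$ and a threshold $\theta$. For $j\le J$, let $h_j(u)$ be the probability that $U_J>\theta$ when one given descendant at level $j$ has $U_j=u$. This is nondecreasing in $u$. Put

$$H_j=k^{J-j}\operatorname{Var}h_j(U_j).$$

When $H_j>0$, let $z_j$ be $h_j$ standardized to mean $0$ and variance $1$.

For $i<j$, the conditional expectation of $h_j(U_j)$ given one descendant $U_i^{(l)}$ is $h_i(U_i^{(l)})$. The descendants are independent, so the correlation of $h_j(U_j)$ with $\sum_lh_i(U_i^{(l)})$ is $(H_i/H_j)^{1/2}$. It follows that $H_i\le H_j\le1$, and that when $H_i>0$,

$$\Big\|z_j(U_j)-k^{-(j-i)/2}\sum_lz_i(U_i^{(l)})\Big\|_2^2\le2(1-H_i/H_j).\tag{4}$$

**Lemma 4 (Loss at Active Levels)** *There are an integer $M$ and an $\eta>0$, depending only on $k$, $f$ and $r$, with the following property. If levels $j$ and $j+M$ are active and $j+M+m\le J$, then $H_j\le(1-\eta)H_{j+M+m}$.*

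**Proof:** Let $T=16K+1$, and choose $M$ with $k^{M/2}\ge8T(T+1)$. Suppose the conclusion fails. Then the right side of (4) is at most $2\eta$ for any two levels from $j$ to $j+M+m$. We derive a contradiction for small $\eta$.

First we show that $z_i$ is nearly bounded for $i\in\{j,j+M\}$. Let $\mathcal E_+$ be the event described in Lemma 3, and $\mathcal E_-$ its mirror image. Each is independent of $U_i^{(1)}$ and has probability at least $128^{-K}$. Put

$$e=\sqrt K\,z_{i+m}(U_{i+m})-\sum_{l=1}^Kz_i(U_i^{(l)}),\qquad e_\pm=E\big[\,|e|\ \big|\ U_i^{(1)},\mathcal E_\pm\big].$$

By (4), $\|e_\pm\|_2\le\eta'$, where $\eta'=(2\eta K\,128^K)^{1/2}$.

Let $\zeta=\sqrt K\,z_{i+m}(0)$. By Lemma 3 and monotonicity, $\sqrt K\,z_{i+m}(U_{i+m})$ is at least $\zeta$ on $\mathcal E_+$ and at most $\zeta$ on $\mathcal E_-$. For $l\ge2$, Cauchy–Schwarz gives $|E[z_i(U_i^{(l)})\mid\mathcal E_\pm]|\le8$. Taking conditional expectations, we obtain

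$$\zeta-8K-e_+\le z_i(U_i^{(1)})\le\zeta+8K+e_-.$$

The middle term has mean zero, so $|\zeta|\le8K+\eta'$. Hence, if $\eta'\le1/4$,

$$\big\|(|z_i(U_i)|-T)_+\big\|_2\le2\eta'.\tag{5}$$

Next we show that this property cannot survive addition. Let $z=z_j(U_j)$. By (5), $1=Ez^2\le T\,E|z|+2\eta'$. Since $Ez=0$, this gives $Ez_+\ge1/(4T)$. Cauchy–Schwarz then gives $\Pr(z\ge1/(8T))\ge(8T)^{-2}$.

It follows that $S=k^{-M/2}\sum_lz_j(U_j^{(l)})$, a sum over $k^M$ descendants, is at least $T+1$ with probability at least $(8T)^{-2k^M}$. By (4), and by (5) at level $j+M$,

$$(8T)^{-k^M}\le\big\|(|S|-T)_+\big\|_2\le2\eta'+\sqrt{2\eta}.$$

This is false for small $\eta$. ∎

**Proof of Theorem 1:** (a) Lemma 2 gives $P_L^\star(\delta)\le1/2+\delta G^L/\sigma$, which proves the first claim. For fixed $G\in(1,\sqrt k\,]$, equation (3) shows that $q\to0$ and $1+s^2/q\to g^{-2}$ as $\sigma\to0$. Theorem 2 now gives the second claim.

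(b) By (3), $q(\beta_1)\ge(g^2-1)/\beta_1\ge2\epsilon/\beta_1$. Take $r=(\epsilon/2\beta_1)^{1/2}$. By Lemma 1 there is a $j_0$ such that at rest, $q_j\ge2r^2$ and $EU_j^4\le4q_j^2$ for $j\ge j_0$. The Paley–Zygmund inequality gives $\Pr(U_j^2\ge q_j/2)\ge1/16$. So at rest each of the events $U_j\ge r$ and $U_j\le-r$ has probability at least $1/32$.

Suppose that for some $t$, all levels $j$ with $j_0\le j<J$ are active. Repeated use of Lemma 4 gives $k^JH_0\le A\lambda^{2J}$, where $\lambda\in(1,\sqrt k)$ depends only on $k$, $f$ and $\epsilon$. By (1), for every $\theta$,

$$\Big|\frac d{dt}\Pr(U_J>\theta)\Big|=k^J\big|\operatorname{Cov}(h_0(U_0),\psi(W))\big|\le(Ik^JH_0)^{1/2}\le A\lambda^J.\tag{6}$$

Now let $\delta\lambda^L\to0$, and take $L$ large. We show by induction on $J\le L$ that (6) holds for all $|t|\le\delta$. For $J\le j_0$ its hypothesis is empty. If (6) holds at some $J\ge j_0$, then the distribution function of $U_J$ is within $A\delta\lambda^L\le1/64$ of its resting value. So level $J$ is active, and (6) holds at $J+1$.

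At $J=L$ we obtain $P_L^\star(\delta)\to1/2$. Hence $a^+\le\log_k\lambda<1/2$.

(c) By (a) and (b), the shortfall can tend to $0$ only if $g\to1$. In that case Theorem 2 applies, and (3) gives $q\to0$ and $s^2/q\to0$. Writing $q=xq_\star$, we have

$$\Lambda\sim s^2/q+Bq^2=Bq_\star^2\,(2/x+x^2).$$

The last factor is at least $3$, and it tends to $3$ if and only if $x\to1$. For any fixed $x>0$, equation (3) gives $g-1\sim3bxq_\star$. Since $q$ is increasing in $g$, we conclude that $x\to1$ if and only if $g-1\sim3bq_\star$. ∎

## 6 Two-Loss Theorem: Proof

By Lemma 2, the mean grows at level $j$ by the factor $G\langle f'\rangle_j$. We compare this with the growth of the resting standard deviation. The first-order effects of saturation cancel, so both must be computed to second order. Before doing so, we show how a bound on the growth factor produces a detectable output.

**Lemma 5 (Amplification)** *Let $f$ be a regular sigmoid or the ramp, and let $d_\star\in(0,1)$, $\lambda_0>1$ and $j_0\ge1$. Suppose that $G\langle f'\rangle_j\ge\lambda_0$ whenever $j\ge j_0$, $t\ge0$, and $d_i(t)\le d_\star$ for all $i<j$. Then for all large $L$ there is a $t_L\in(0,A\lambda_0^{-L}]$ such that*

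$$d_{L-1}(t_L)=d_\star,\qquad d_j(t_L)\le d_\star\lambda_0^{j+1-L}\quad(j_0\le j<L).$$

**Proof:** The functions $d_j$ are continuous and increasing, and $d_0(t)\to1$ as $t\to\infty$. Let $t_L$ be the least $t>0$ with $\max_{j<L}d_j(t)=d_\star$.

On $[0,t_L]$ we have $d_j'\ge\lambda_0d_{j-1}'$ for $j_0\le j<L$. Integration gives the stated bound on $d_j(t_L)$. Since $d_{j_0}'\ge1/A$ on $[0,1]$, it follows that $t_L\le A\lambda_0^{-L}$ for large $L$. In particular $d_j(t_L)\to0$ for each $j\le j_0$, so the maximum is attained at $j=L-1$. ∎

Now fix a sequence as in Theorem 2, and discard finitely many of its members when necessary. From (3) we have

$$q\to0,\qquad s^2\le kq,\qquad g^2\le1+6bq.$$

Each of $g/\sqrt k$, $g^2/k$, $g^4/k$ and $g^6/k^2$ is at most $0.8$. The form of (3) also shows that $q(\beta)/q$ lies between $1$ and $6b/\beta$.

We say that an estimate holds *eventually* if it holds for all $j\ge j_0$, where $j_0$ may depend on $(G,\sigma)$ but not on $t$. Constants implied by $O(\cdot)$ are uniform along the sequence. We will use the following fact repeatedly. If $x_j$ is bounded, $0\le\omega\le0.8$, and $x_{j+1}=\omega x_j+y+O(\xi)$ eventually, with $\xi>0$, then $x_j=y/(1-\omega)+O(\xi)$ eventually.

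Since $f$ and $f'$ are bounded, the Taylor remainder estimates used below hold for all real $u$.

**Lemma 6 (Resting Moments)** *At rest, let $\kappa_j=EU_j^4-3q_j^2$. Eventually $q_j=q+O(q^2)$,*

$$\kappa_j=-\frac{24bg^4}{k-g^4}\,q^3+O(q^4),$$

*and*

$$\frac{v_j}{q_j}=1-6bq_j-\frac{2b\kappa_j}{q_j}+15(b^2+2b_5)q^2+O(q^3).\tag{7}$$

**Proof:** By Lemma 1, eventually $q_j$ is within a constant factor of $q$, and $EY_j^{2p}=EU_j^{2p}+O(q^{p+1})$ for $p\le3$. So applying $f$ changes the fourth cumulant by $O(q^3)$ and the sixth by $O(q^4)$. The step (2) multiplies these cumulants by $g^4/k$ and $g^6/k^2$. Hence eventually $\kappa_j=O(q^3)$ and $EU_j^6=15q_j^3+O(q^4)$.

From $f^2=u^2-2bu^4+(b^2+2b_5)u^6+O(u^8)$ we obtain (7), with $q_j^2$ in place of $q^2$. In particular $v_j=q_j/(1+(6b+O(q))q_j)$. The last claim of Lemma 1 now gives $q_j=q+O(q^2)$ eventually, and with it (7).

Finally, $f^4=u^4-4bu^6+O(u^8)$. The fourth cumulant of $Y_j$ is therefore

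$$(3q_j^2+\kappa_j-60bq^3)-(3q_j^2-36bq^3)+O(q^4).$$

Thus $\kappa_{j+1}=(g^4/k)(\kappa_j-24bq^3)+O(q^4)$, which gives the formula for $\kappa_j$. ∎

**Lemma 7 (Growth Factor)** *Eventually, for all $t\ge0$ such that $d_i(t)\le q^4$ for every $i<j$,*

$$g^2\langle f'\rangle_j^2=\frac{q_{j+1}}{q_j}\,e^{-(1+o(1))\Lambda},$$

*where $o(1)$ is uniform in $j$ and $t$.*

**Proof:** Each $Y_i$ is nondecreasing in $t$ and bounded by $1$. So its $p$th moment differs from the resting value by at most $p\,d_i(t)\le pq^4$.

We apply claim 2 of Lemma 2 at the levels below $j$. Weighted moments above level $0$ are bounded uniformly in $t$. Minkowski's inequality and claim 3 give

$$\langle u^6\rangle_{i+1}^{1/6}\le(g/\sqrt k)\langle u^6\rangle_i^{1/6}+O(\sqrt q),$$

so eventually $\langle u^6\rangle_i=O(q^3)$.

Let $\Delta_i=\langle u^2\rangle_i-q_i$ and $\Gamma_i=\langle u^4\rangle_i-3q_i^2-\kappa_i$. Write $E_0$ for expectation at rest. Expanding (2), and using that odd resting moments vanish, we find

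$$\begin{aligned}
\Delta_{i+1}&=\frac{g^2}k\big(EY_i^{\ast2}-v_i\big)+O(q^4),\\
\Gamma_{i+1}&=\frac{g^4}{k^2}\big(EY_i^{\ast4}-E_0Y_i^4\big)+O(q)\big(EY_i^{\ast2}-v_i\big)+O(q^4).
\end{aligned}$$

Taylor expansion gives $EY_i^{\ast2}-v_i=\Delta_i+O(q^2)$ and $EY_i^{\ast4}-E_0Y_i^4=\Gamma_i+O(q^3)$. So eventually $\Delta_i=O(q^2)$ and $\Gamma_i=O(q^3)$. In particular $\langle u^4\rangle_i=3q^2+O(q^3)$.

We can now sharpen the first recursion. Since $f'f^2=u^2-5bu^4+O(u^6)$,

$$EY_i^{\ast2}=\frac{q_i+\Delta_i-15bq^2}{1-3bq}+O(q^3)=v_i+\Delta_i-6bq^2+O(q^3).$$

Therefore eventually

$$\Delta_j=-\frac{6bg^2}{k-g^2}\,q^2+O(q^3).$$

Next, $\langle f'\rangle_j=1-3b(q_j+\Delta_j)+15b_5q^2+O(q^3)$. We square this and subtract (7):

$$\langle f'\rangle_j^2-\frac{v_j}{q_j}=-6b^2q^2-6b\Delta_j+\frac{2b\kappa_j}{q_j}+O(q^3)=-B_gq^2+O(q^3),$$

where

$$B_g=b^2\Big(6-\frac{36g^2}{k-g^2}+\frac{48g^4}{k-g^4}\Big).$$

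Note that $B_1=B$. Since $q_{j+1}=g^2(v_j+s^2)$, we obtain

$$g^2\langle f'\rangle_j^2=\frac{q_{j+1}}{q_j}\cdot\frac{1-B_gq^2+O(q^3)}{1+s^2/v_j}.$$

Here $v_j=(1+O(q))q$, so it remains to check that $(B_g-B)q^2=o(\Lambda)$. Along a subsequence where $g\to1$, we have $B_g\to B$. Along a subsequence where $g$ has a smaller limit, (3) shows that $\Lambda$ is bounded away from $0$. The claim holds in both cases. ∎

**Proof of Theorem 2:** Multiply the estimates of Lemma 7 over the levels. The ratios $q_{j+1}/q_j$ telescope, and claim 4 of Lemma 2 controls the first $j_0$ levels. Thus there are numbers $\lambda_\pm=\sqrt k\,e^{-(1+o(1))\Lambda/2}$ such that

$$A^{-1}\lambda_-^j\le d_j'(t)\le A\lambda_+^j\tag{8}$$

whenever $t\in[0,1]$ and $d_i(t)\le q^4$ for all $i<j$. By (3), $\lambda_\pm=(1+o(1))G>1$. It suffices to show that $\log_k\lambda_-\le a^-$ and $a^+\le\log_k\lambda_+$.

Suppose $\delta\lambda_+^L\to0$. For large $L$, induction on $j$ using (8) gives $d_j(\delta)\le A\delta\lambda_+^j\le q^4$ for all $j<L$. Claim 5 of Lemma 2 then gives $P_L^\star(\delta)\to1/2$. This proves the upper bound.

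For the lower bound, suppose only that $d_i(t)\le d_\star$ for $i<j$. Then $EY_i^2\le v_i+2d_\star$. Minkowski's inequality, used as in Lemma 7, gives $\langle u^2\rangle_j\le C(q+d_\star)$ eventually. Also $f'(u)\ge1-Cu^2$ and $\liminf G>1$. So Lemma 5 applies, with $d_\star$ and $\lambda_0$ fixed along the sequence.

Let $\ell=\lceil4\log(1/q)/\log\lambda_0\rceil$ and $J=L-1-\ell$. For large $L$ we have $d_j(t_L)\le q^4$ for every $j\le J$. Integrating the lower bound in (8) at level $J$ gives $t_L\le A\lambda_-^{-L}$.

It remains to see that the signal $t_L$ is detected. At this signal, $\operatorname{Var}Y_J\le v_J+2q^4=O(q)$. Since $f$ is $1$-Lipschitz, at every level

$$\operatorname{Var}Y_{j+1}\le\operatorname{Var}U_{j+1}=g^2(\operatorname{Var}Y_j+s^2).$$

We have $g^2\le1+6bq$ and $s^2\le kq$, so $\ell+1$ such steps give $\operatorname{Var}U_L=O(q\log(1/q))$. This tends to $0$ along the sequence, while $EU_L=Gd_\star\ge d_\star$. By Chebyshev's inequality and symmetry, threshold $0$ gives performance at least $0.99$. Hence $a^-\ge\log_k\lambda_-$. ∎

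## 7 Performance Limit Theorem: Proof

For (a), we follow the Fisher information carried by each activation, and select the unit that holds the most information for its level. If the pathway were too efficient, the scores of this unit's children would be nearly Gaussian, and the unit would recover their sum accurately. A packing argument shows that a bounded noisy input has no room for this. The idea of forcing Gaussian scores by controlling fourth moments is due to Jain, Koehler, Liu and Mossel [7].

For a centered random variable $Z$ with finite fourth moment, define

$$\mathcal D(Z)=\sup\big\{\,|E[ZF(Z)]-EZ^2\,EF'(Z)|\ :\ F'\text{ is 1-Lipschitz}\,\big\}.$$

This is a form of the zero-bias distance that Goldstein [6] used for hierarchical sums. We need Stein's bound [4, Lemma 2.4]: if $h$ is $1$-Lipschitz, then $F'(x)-xF(x)=h(x)-Eh(V)$ has a solution whose derivative is $2$-Lipschitz. By rescaling and Kantorovich duality, $Z$ can therefore be coupled to a centered Gaussian $Z'$ of the same variance so that

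$$E|Z-Z'|\le2\mathcal D(Z)/EZ^2.\tag{9}$$

**Lemma 8** *The functional $\mathcal D$ is subadditive over independent sums, and $\mathcal D(Z)\le\frac32(EZ^4)^{3/4}$. If $Z$ is a conditional expectation of $T$, and $e=E(T-Z)^2$, then $\mathcal D(Z)\le\mathcal D(T)+5(e\,ET^4)^{1/2}$.*

**Proof:** For subadditivity, split the defining expression into one term for each summand, and condition each term on the other summands.

Affine functions $F$ contribute zero, so we may assume $|F'(x)|\le|x|$ and $|F(x)|\le x^2/2$. This gives the second claim. It also gives $|(xF)'|\le\frac32x^2$, so

$$|E[TF(T)]-E[ZF(Z)]|\le\tfrac32E\big[|T-Z|(T^2+Z^2)\big]\le3(e\,ET^4)^{1/2}.$$

Since $ET^2-EZ^2=e$, we also have

$$|ET^2\,EF'(T)-EZ^2\,EF'(Z)|\le e\,E|T|+\sqrt e\,EZ^2\le2(e\,ET^4)^{1/2}.$$

Adding the two bounds proves the last claim. ∎

Fix $t$ and a pathway as in Theorem 3(a). Regard the decision, $0$ or $1$, as the activation of the top unit. For each unit $w$, let $S_w$ be the sum of $\psi(W_l)$ over the inputs in its subtree, and put

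$$Z_w=E[S_w\mid Y_w],\qquad I_w=EZ_w^2.$$

If $w$ has children $i$, let $T_w=\sum_iZ_i$. By independence, $T_w$ is the conditional expectation of $S_w$ given the children's activations and the noise at $w$. Hence

$$Z_w=E[T_w\mid Y_w],\qquad e_w:=E(T_w-Z_w)^2=\sum_iI_i-I_w.$$

Let $0<\epsilon\le1/20$ and $\vartheta=e^\epsilon/k$. Choose a unit $v$ that maximizes $I_w\vartheta^{\operatorname{level}(w)}$, and let $H$ be its level.

**Lemma 9 (Gaussian Scores)** *There is an $H_0$, depending only on $\epsilon$ and $\rho$, with the following property. Suppose that $H>H_0$ and $I_v\vartheta^H\ge1$, and divide all scores by $\sqrt{I_v}$. Then $e_v\le2\epsilon$, and the children $i$ of $v$ satisfy*

$$I_i\le e^\epsilon/k,\qquad\sum_iI_i\ge1,\qquad\sum_i\mathcal D(Z_i)\le C\sqrt\epsilon,$$

*where $C$ is an absolute constant.*

**Proof:** Let $\mathcal L_j$ be the set of descendants $j$ levels below $v$. After rescaling, $I_v=1$, and maximality gives $I_w\le\vartheta^j$ on $\mathcal L_j$. The total information in $\mathcal L_j$ thus lies between $1$ and $e^{j\epsilon}$. Consequently

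$$\sum_{w\in\mathcal L_j}e_w\le e^{(j+1)\epsilon}-1\le(j+1)\,\epsilon\,e^{(j+1)\epsilon}.\tag{10}$$

This proves every claim but the last.

Let $\mu=E\psi(W)^4$. Since $I_v\ge\vartheta^{-H}$ before rescaling, the level-$0$ units now satisfy $EZ_w^4\le\mu\vartheta^{2H}$. For $w\in\mathcal L_j$ with $j<H$,

$$EZ_w^4\le ET_w^4\le\sum_iEZ_i^4+3\Big(\sum_iI_i\Big)^2\le\sum_iEZ_i^4+4\vartheta^{2j}.$$

Since $k\vartheta^2\le0.6$, induction from level $0$ gives $ET_w^4\le\vartheta^{2j}(10+0.6^{H-j}\mu)$.

Now apply Lemma 8 repeatedly, from the children of $v$ down to level $0$. Use Cauchy–Schwarz and (10) within each $\mathcal L_j$, and note that $e^{3\epsilon/2}/\sqrt k\le0.8$. The result is

$$\sum_i\mathcal D(Z_i)\le10\sqrt\epsilon\sum_{j=1}^{H-1}0.8^j\sqrt{(j+1)(10+0.6^{H-j}\mu)}+\tfrac32\,\mu^{3/4}\,0.8^H.$$

The contribution of $\mu$ tends to $0$ as $H\to\infty$, and what remains is at most an absolute multiple of $\sqrt\epsilon$. ∎

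**Lemma 10 (Packing)** *There is a $c_1>0$, depending only on $k$, with the following property. If $\epsilon$ and $\sigma$ are small enough in terms of $k$, and the hypotheses of Lemma 9 hold, then $\epsilon\ge c_1\sigma^2\log(1/\epsilon)$.*

**Proof:** In this proof $C$ depends only on $k$. Number the children of $v$ from $1$ to $k$, and write

$$Z_1=\phi(Y_1),\qquad R=Z_2+\dots+Z_k,\qquad\Sigma=Y_2+\dots+Y_k,\qquad\tau=k\sigma.$$

For small $\epsilon$, Lemma 9 puts the variances of $Z_1$ and $R$ in $[1/(2k),1]$. By (9), each can be coupled to a Gaussian of the same variance with mean absolute error at most $C\sqrt\epsilon$.

We have $Z_v=\Phi(Y_1+\Sigma+\tau V)$ for some measurable $\Phi$. Define

$$\operatorname{err}(y)=E\big(\Phi(y+\Sigma+\tau V)-\phi(y)-R\big)^2,$$

so that $E\operatorname{err}(Y_1)=e_v\le2\epsilon$. The argument has three steps.

*Step 1: $\Sigma+\tau V$ is concentrated on a small set.* Let $N=(\log(1/\epsilon)/4k)^{1/2}$. For an integer $l\in[0,N-1]$, test the coupling of $Z_1$ against the $1$-Lipschitz tent function on $[l,l+1]$. For small $\epsilon$ this gives

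$$\Pr(Z_1\in[l,l+1])\ge\tfrac1{12}e^{-kN^2}-C\sqrt\epsilon=\tfrac1{12}\epsilon^{1/4}-C\sqrt\epsilon>2\epsilon.$$

By Markov's inequality there is therefore a $y_l\in[-1,1]$ with $\phi(y_l)\in[l,l+1]$ and $\operatorname{err}(y_l)\le1$. Let

$$\mathcal B_l=\{u\in[-k,k]:|\Phi(y_l+u)-\phi(y_l)|\le10\}.$$

The variable $\Phi(y_l+\Sigma+\tau V)-\phi(y_l)$ has $L^2$ norm at most $2$, and $|\Sigma|\le k-1$. So for small $\sigma$ we have $\Pr(\Sigma+\tau V\in\mathcal B_l)\ge0.9$.

On $y_l+\mathcal B_l$, the function $\Phi$ takes values in $[l-10,l+11]$. As $l$ runs through the multiples of $22$, these translates are thus disjoint subsets of $[-k-1,k+1]$. One of the sets, call it $\mathcal B$, must have Lebesgue measure at most $C/N$.

*Step 2: $\Sigma$ is concentrated on few cells.* Partition the line into intervals of length $\tau$, called cells. Call a cell *rich* if it contains a point $x$ with $\Pr(x+\tau V\in\mathcal B)\ge1/2$. By Markov's inequality, $\Sigma$ lies in a rich cell with probability at least $0.8$.

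For such an $x$, the set $\mathcal B\cap[x-2\tau,x+2\tau]$ has measure at least $0.45\sqrt{2\pi}\,\tau>\tau$. Each point of $\mathcal B$ is within $2\tau$ of at most six cells. So there are at most $C/(N\sigma)$ rich cells.

*Step 3: the cell nearly determines $R$.* Choose $y$ with $\operatorname{err}(y)\le2\epsilon$. For a cell $Q$, let $m_Q$ be the average of $\Phi(y+u)-\phi(y)$ over $u\in Q$. Given $Y_2,\dots,Y_k$, the density of $\Sigma+\tau V$ is at least $1/(5\tau)$ on the cell $Q(\Sigma)$ that contains $\Sigma$. Hence $m_{Q(\Sigma)}$ is almost surely defined, and Jensen's inequality gives

$$E\big(R-m_{Q(\Sigma)}\big)^2\le5\operatorname{err}(y)\le10\epsilon.$$

Let $R'$ be the Gaussian coupled to $R$. Then $E|R'-m_{Q(\Sigma)}|\le C\sqrt\epsilon$. So with probability at least $1/2$, $R'$ lies within $C\sqrt\epsilon$ of $m_Q$ for some rich cell $Q$. Its density is bounded in terms of $k$, and therefore $1/2\le C\sqrt\epsilon/(N\sigma)$. Squaring proves the lemma. ∎

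**Proof of Theorem 3:** (a) Take $\epsilon=\frac12c_1\sigma^2\log(1/\sigma)$. For small $\sigma$ we have $\epsilon\le\sigma$, so the conclusion of Lemma 10 is false. Hence either $I_v\vartheta^H<1$ or $H\le H_0$. In the second case $I_v\vartheta^H\le Ie^{\epsilon H_0}$, because $I_v\le k^HI$.

By the choice of $v$, the information at the top unit is thus at most $A\vartheta^{-L}=Ane^{-\epsilon L}$. The constant does not depend on $t$ or on the activation functions. By (1) and Cauchy–Schwarz,

$$\Big|\frac d{dt}\Pr(\text{decision}=1)\Big|\le A\,n^{1/2-\epsilon/(2\log k)}.$$

Integrating over $[-\delta,\delta]$ proves (a).

(b) Say that $X$ has *spread* at most $Q$ if $E\cosh(\xi(X-X'))\le e^{\xi^2Q}$ for all $\xi$, where $X'$ is an independent copy. This implies

$$\operatorname{Var}X\le Q,\qquad\Pr(|X-EX|\ge x)\le2e^{-x^2/4Q}.$$

Bounds on spread add over independent sums, scale quadratically, and are preserved by $1$-Lipschitz maps. The variable $V$ has spread at most $1$. By Hoeffding's lemma, so does every variable in $[-1,1]$.

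It follows that for every $t$ and $j\ge1$, both $U_j$ and $Y_j$ have spread at most $Q_j$, where $Q_0=1$ and $Q_{j+1}=g^2(Q_j+s^2)$. For all large $j$,

$$Q_j\le Q:=\frac{s^2}{1-g^2}=\frac1{128\log(1/s)}.$$

Let $d_\star=1/(25\sqrt k)$, and suppose $0\le d_{j-1}(t)\le d_\star$. By Lemma 2, the weighted law at level $j$ is that of $gk^{-1/2}Y_{j-1}^\ast+X$, where $|EX|\le1/25$ and $X$ has spread at most $Q$. The first term is bounded by $1/\sqrt2$, and $1/\sqrt2+1/25+1/4<1$. Therefore

$$\langle f'\rangle_j\ge1-2e^{-1/(64Q)}=1-2s^2.$$

Lemma 5 now applies with $\lambda_0=\sqrt k\,g\,(1-2s^2)$, which exceeds $1$ for small $\sigma$. At the signal $t_L\le A\lambda_0^{-L}$, the output $U_L$ has mean at least $d_\star$ and variance at most $Q$. For small $\sigma$, Chebyshev's inequality gives $P_L^\star(t_L)\ge0.99$. Thus

$$a^-\ge\log_k\lambda_0\ge\tfrac12-C\sigma^2\log(1/\sigma).\qquad\blacksquare$$

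## 8 Critical Review

### 8.1 Relation to Earlier Accounts

The theorems of [11] give sufficient conditions for a gain increase to help in a single stage. The same stage appears in distributed detection, where Dasarathan and Tepedelenlioğlu [5] analyze its deflection coefficient and choose the slope of $\tanh$ numerically. Neither work treats repeated pooling.

The idea that networks process signals best near a critical gain is not ours. The closest antecedent is the mean-field analysis of large random recurrent networks by Toyoizumi and Abbott [14]. They found that performance falls off more slowly above the transition than below it, as it does in Theorem 2. Related mean-field results concern driven networks [12] and deep random networks [10], and finite-width corrections are studied in [3]. These theories start from Gaussian net inputs, which come from a large fan-in. Theorems 1 and 2 are proved at every fixed fan-in, and concern actual error probabilities. Theorem 1(b) covers the whole range of high gains, where no Gaussian approximation is available.

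For binary units, the small-signal amplification exponent of noisy majority trees is computed in [9], and the noise sensitivity of recursive majority is classical [2]. Lemma 4 is an analogue of the latter for graded units. Kanoria and Montanari [8] study trees with finite message alphabets and a fixed signal. They prove subexponential decay of the error for binary messages, and for larger alphabets under restrictions on the rules.

The closest antecedent of Theorem 3 is [7], which shows that bounded-memory algorithms miss the reconstruction threshold for broadcasting on a tree. There the alphabet is finite, the rule is taken to be constant on each level, and the gap is bounded between two different powers of the alphabet size. We borrow the Gaussian approximation strategy of that paper for a different model. Selecting an extremal unit lets every unit have its own rule. The $\sqrt\epsilon$ estimate of Lemma 9 and the packing argument of Lemma 10 give matching orders, including the logarithm.

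### 8.2 Problems with Our Analysis

Depth tends to infinity before the noise tends to zero, and we have not made the constants $A$ explicit. The results identify a loss per level, but do not give numerical predictions for a pathway of a few levels.

We have located the peak and bounded performance on both sides of it. We have not proved that $a^-=a^+$ at fixed parameters, or that the exponent decreases monotonically throughout the range of high gains. The constants in the two halves of Theorem 3 do not match.

Theorems 1 and 2 require unbiased units and a symmetric task. A common offset is amplified just as the signal is, so a real pathway would need some means of centering its inputs. Theorem 3(a) does allow arbitrary biases. All three theorems use independent noise and a tree, and say nothing about networks in which one unit feeds several others.

## 9 Summary and Conclusion

We have studied a common gain in a deep regular tree of noisy units, on a symmetric detection task. For regular sigmoids and small internal noise, the best gain lies just above $\sqrt k$. Its shortfall from the ideal exponent has order $\sigma^{4/3}$, with an explicit constant. Two thirds of this shortfall is due to noise and one third to saturation. In this setting, the competition proposed by Printz and Servan-Schreiber does produce a peak, and the effect of pooling can make the difference between reliable detection and chance.

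We have also shown that no choice of activation functions with the same range reduces the shortfall below order $\sigma^2\log(1/\sigma)$. Identical ramps reach this order. Up to a constant factor in the shortfall, one well-chosen gain does as well as separate design of every unit.
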